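# Central Limit Theorems and Convex Level Sets: The Exact Rate for Sums of Random Sign Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Kuchibhotla (2023) bound the error in the central limit theorem (CLT) for a bounded quasi-concave function through its convex level sets. For a normalized sum of $n$ independent uniform vectors in $\{-1,1\}^d$, their bound has order $d^{7/4}/\sqrt n$, and later work gives $\sqrt{d/n}$. We show that, for these sums, the largest error over quasi-concave functions with values in $[0,1]$ has exact order $\min\{1,\sqrt d/n+\sqrt{\log(2d)/n}\}$. The CLT over all convex sets therefore holds for them if and only if $d=o(n^2)$. The same order holds for i.i.d. entries from any fixed standardized lattice law with zero third moment and a finite exponential moment. The example also limits the level set method: when $n\le d=o(n^2)$, the CLT for sign vectors holds over all convex sets but fails for a bounded $1$-Lipschitz function.

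## 1 Description of the problem

Let $X_1,\dots,X_n$ be random vectors in $\mathbb R^d$ whose $nd$ entries are i.i.d. with a law $\mu$ of mean zero and variance one. Put $S_n=n^{-1/2}\sum_{i=1}^nX_i$ and let $Z\sim\mathcal N(0,I_d)$. For a Borel function $f$, the quantity of interest is
$$\Delta_f=|\mathbb Ef(S_n)-\mathbb Ef(Z)|.$$

Banerjee and Kuchibhotla (2023) control $\Delta_f$ by integrating over the upper level sets of $f$. These sets are convex exactly when $f$ is quasi-concave. Write $\mathcal C$ for the class of convex Borel sets. For any random vector $W$, their argument gives
$$\Delta_{\mathcal C}(W):=\sup_{A\in\mathcal C}|\mathbb P(W\in A)-\mathbb P(Z\in A)|=\sup_f|\mathbb Ef(W)-\mathbb Ef(Z)|,\tag{1}$$
where $f$ ranges over the Borel quasi-concave functions with values in $[0,1]$. They bound the left side by Bentkus's inequality, and they propose reaching other functions through linear combinations of quasi-concave ones. Two questions follow. How small can (1) be for a discrete sum? How much is lost in passing to other functions?

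We answer both for the simplest discrete example, in which $\mu$ is uniform on $\{-1,1\}$. We call these entries *random signs*. For all $n$ and $d$, up to absolute constants,
$$\Delta_{\mathcal C}(S_n)\asymp r_{n,d}:=\min\left\{1,\ \frac{\sqrt d}{n}+\sqrt{\frac{\log(2d)}{n}}\right\}.$$
At $d=n$, this is of order $\sqrt{\log(2n)/n}$. Yet $S_n$ is at total variation distance one from $Z$, and its Wasserstein distance from $Z$ is bounded away from zero. We use this gap to show that deducing bounds for Lipschitz functions from (1) costs a square root and a factor $d^{1/4}$.

Section 2 reviews earlier bounds and the tools we need. Section 3 states the main theorem, proves the lower bound, and reduces the upper bound to a result on random rounding. Section 4 treats Lipschitz functions. Section 5 proves the rounding result, which is the main step. Section 6 lists what remains open.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $|\cdot|$ for the Euclidean norm and $\varphi_d$ for the density of $Z$, and we put $\varphi=\varphi_1$, with distribution function $\Phi$. The variables $G\sim\mathcal N(0,I_d)$ and $N\sim\mathcal N(0,1)$ are independent of everything else.

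## 2 Literature Survey

Bentkus (2003) proved $\Delta_{\mathcal C}(S_n)\le Cd^{1/4}\mathbb E|X_1|^3/\sqrt n$, without assuming independent coordinates; see also Raič (2019). For random signs this is $Cd^{7/4}/\sqrt n$. The factor $d^{1/4}$ is the order of the largest Gaussian perimeter of a convex set (Ball, 1993; Nazarov, 2003). Fang and Koike (2024) obtained a fourth-moment bound, and the recent preprints of Ling (2026) and Zhilova (2026) remove the factor $d^{1/4}$. The best earlier bound we know of for our setting is the following case of Zhilova (2026, Theorem 1.5). We quote it only for comparison.

**Theorem 2.1.** *If $\mu$ has fourth moment $m_4$, then $\Delta_{\mathcal C}(S_n)\le17\sqrt{m_4d/n}$. There is a bounded law $\mu$ for which $\Delta_{\mathcal C}(S_n)\ge c\min\{1,\sqrt{d/n}\}$.*

The law in this lower bound has a nonzero third moment. If the third moment vanishes and $\mu$ has a bounded density and light tails, the entropic expansions of Bobkov, Chistyakov and Götze (2013) tensorize to give $O(\sqrt d/n)$ in total variation. That route is closed for discrete laws. Wasserstein bounds cannot go past $d\asymp n$ either, because $Z$ lies at mean distance of order $\sqrt{d/n}$ from a grid of mesh $n^{-1/2}$ (see Zhai, 2018).

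Like Banerjee and Kuchibhotla, we use the univariate non-uniform Berry–Esseen inequality (Bikelis, 1966; see Shevtsova, 2020).

**Theorem 2.2.** *Let $\zeta_1,\dots,\zeta_k$ be independent centered random variables with total variance $b^2>0$. For every $u\in\mathbb R$,*
$$\Big|\mathbb P\Big(\sum_j\zeta_j\le u\Big)-\Phi(u/b)\Big|\le\frac{C\sum_j\mathbb E|\zeta_j|^3}{(b+|u|)^3}.$$

We also use the log-concavity of Gaussian measure (Prékopa, 1971) and two standard total variation bounds. With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$,
$$d_{\rm TV}(P^{\otimes d},Q^{\otimes d})\le\sqrt d\,H(P,Q),\qquad d_{\rm TV}(Z+\tau G,Z)\le\tau^2\sqrt d.\tag{2}$$
The first follows from subadditivity of $H^2$ over products. The second follows from Pinsker's inequality.

## 3 Convex level sets and sharp bounds on $\Delta_f$

Consider the following conditions on the standardized law $\mu$.

- **(A)** The third moment of $\mu$ is zero, and $\int e^{\lambda|x|}d\mu(x)<\infty$ for some $\lambda>0$.
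- **(B)** Either $\mu$ has at least two atoms, or it has a nonzero absolutely continuous component.

A *lattice law* is one supported on an arithmetic progression. Every standardized discrete law satisfies (B).

**Theorem 3.1.** *The following hold for all $n,d\ge1$, with positive constants depending only on $\mu$.*

1. *If $\mu$ satisfies (A) and (B), then $\Delta_{\mathcal C}(S_n)\le C_\mu r_{n,d}$.*
2. *If $\mu$ is a lattice law, then $\Delta_{\mathcal C}(S_n)\ge c_\mu r_{n,d}$.*

**Corollary 3.2.** *Fix a lattice law satisfying (A), and let $n\to\infty$ with $d=d(n)$. Then $\Delta_f\to0$ uniformly over Borel quasi-concave $f:\mathbb R^d\to[0,1]$ if and only if $d=o(n^2)$.*

By Theorem 2.1, the third-moment condition cannot be dropped. By part 2 of Theorem 3.1, matching more Gaussian moments does not improve the rate for a lattice law.

### 3.1 Proof of the lower bound

We show that every random vector $W$ supported on $\Lambda^d$, where $\Lambda=y_0+s\mathbb Z$, satisfies
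$$\Delta_{\mathcal C}(W)\ge c\min\{1,\ s^2\sqrt d+s\sqrt{\log(2d)}\}.\tag{3}$$
Part 2 follows because $S_n$ has this form with $s$ proportional to $n^{-1/2}$. Replacing $s$ by $s/\lceil s\rceil$, we may assume $s\le1$. If convex sets $A'\subset A$ contain the same points of $\Lambda^d$, then
$$\mathbb P(Z\in A\setminus A')\le2\Delta_{\mathcal C}(W).\tag{4}$$

*The logarithmic term.* This is the familiar lattice obstruction for rectangles. By the Gumbel limit theorem, $\max_jZ_j$ lies with probability at least $1/2$ in an interval of length $C/\sqrt{\log(2d)}$. At most $2+C/(s\sqrt{\log(2d)})$ cells $[y,y+s]$, $y\in\Lambda$, cover this interval. Take the most likely cell and apply (4) to $A'=(-\infty,y]^d$ and $A=(-\infty,y+s)^d$. This gives $\Delta_{\mathcal C}(W)\ge c\min\{1,s\sqrt{\log(2d)}\}$.

*The term $s^2\sqrt d$.* For $0<s\le2$, the points of $[-1,1]$ at distance at least $s/4$ from $\Lambda$ have total length at least $1/2$. Hence
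$$\mathbb P(\operatorname{dist}(N,\Lambda)\ge s/4)\ge\varphi(1)/2.\tag{5}$$
Let $\psi$ be the convex piecewise linear function that interpolates $z^2$ on $\Lambda$. On $[y,y+s]$ we have $\psi(z)-z^2=(z-y)(y+s-z)$. So $D=\sum_j(\psi(Z_j)-Z_j^2)$ lies in $[0,ds^2/4]$, and $\mathbb ED\ge cds^2$ by (5). It follows that $\mathbb P(D\ge c_1ds^2)\ge c_1$ for an absolute $c_1>0$.

By Chebyshev's inequality, choose an absolute $K$ with $\mathbb P(||Z|^2-d|>K\sqrt d)\le c_1/2$. The convex sets $\{\sum_j\psi(x_j)\le t\}\subset\{|x|^2\le t\}$ contain the same points of $\Lambda^d$. Therefore (4) gives
$$2(2K+1)\sqrt d\,\Delta_{\mathcal C}(W)\ge\int_{d-K\sqrt d}^{d+(K+1)\sqrt d}\mathbb P(|Z|^2\le t<|Z|^2+D)\,dt\ge\frac{c_1}2\min\{c_1ds^2,\sqrt d\}.$$
This proves (3). $\square$

### 3.2 Proof of the upper bound for random signs

We use the following result, which is proved in Section 5.

**Theorem 3.3.** *Let $\sigma>0$. Suppose that, conditionally on $Z$, the coordinates of $\xi$ are independent, have mean zero and variance one, and satisfy $|\xi_j|\le3$. Their conditional laws may depend on $Z$. Then*
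$$\Delta_{\mathcal C}(Z+\sigma\xi)\le C\big(\sigma^2\sqrt d+\sigma\sqrt{\log(2d)}\big).$$

We may assume $n\ge16$. Put $s=2/\sqrt n$ and $\Lambda_n=-\sqrt n+s\mathbb Z$. We round the coordinates of $Z$ independently to $\Lambda_n$, using the triangular dither of quantization theory (Gray and Stockham, 1993). If $Z_j=y+su$ with $y\in\Lambda_n$ and $-1/2\le u<1/2$, let $Y_j$ equal $y-s$, $y$, $y+s$ with respective probabilities
$$\tfrac12(\tfrac12-u)^2,\qquad\tfrac34-u^2,\qquad\tfrac12(\tfrac12+u)^2.$$
Conditionally on $Z$, the error $Y_j-Z_j$ has mean zero and variance $s^2/4$, and it is at most $3s/2$ in absolute value. Theorem 3.3 with $\sigma=n^{-1/2}$ gives $\Delta_{\mathcal C}(Y)\le Cr_{n,d}$.

It remains to compare $Y$ with $S_n$. Let $T$ be a sum of three independent uniform variables on $[-1/2,1/2]$, with density $b$. The rounding rule says that $\mathbb P(Y_j=y\mid Z)=b((y-Z_j)/s)$. Hence, for $y\in\Lambda_n$,
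$$\mathbb P(Y_j=y)=s\,\mathbb E\varphi(y-sT)=s\varphi(y)\,\mathbb E\big[e^{-s^2T^2/2}\cosh(syT)\big]=s\varphi(y)e^{O((1+y^2)/n)}.$$
If also $|y|\le n^{1/4}$, Stirling's formula gives
$$\mathbb P(S_{n,j}=y)=s\varphi(y)e^{O((1+y^4)/n)}.$$
Both laws put mass at most $Ce^{-c\sqrt n}$ on $\{|y|>n^{1/4}\}$. Their squared Hellinger distance is thus at most
$$Cn^{-2}\sum_{y\in\Lambda_n}s\varphi(y)(1+y^4)^2+Ce^{-c\sqrt n}\le Cn^{-2}.$$
By (2), $d_{\rm TV}(Y,S_n)\le C\sqrt d/n$. Hence $\Delta_{\mathcal C}(S_n)\le Cr_{n,d}$. $\square$

### 3.3 Proof of the upper bound for general laws

In this subsection constants may depend on $\mu$. We may assume that $n$ is large and that $d\le n^2$.

We extract a Bernoulli part, a device going back to Mineka (1973). Under (B), there are $h>0$ and a nonzero measure $\mu_1$ such that $\mu\ge\mu_1*\frac12(\delta_{-h}+\delta_h)$. If $\mu$ has two atoms, take a small mass at their midpoint. If its absolutely continuous part has density $g$, take $\mu_1$ with density $\min\{g(x-h),g(x+h)\}$. This is nonzero for small $h$ because translation is continuous in $L^1$.

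An entry can therefore be written as $V+h\beta\varepsilon$. Here $\beta\in\{0,1\}$ has mean $p>0$, and $\varepsilon$ is a random sign independent of $(V,\beta)$.

Let $S$ be one coordinate of $S_n$. Put $m=\lceil pn/2\rceil$ and $\tau=h\sqrt{m/n}\ge c$. Let $E$ be the event that at least $m$ of the $n$ entries forming $S$ have $\beta=1$, so that $\mathbb P(E^c)\le e^{-cn}$. Separate out the signs of the first $m$ such entries. The conditional law of $S$ given $E$ is then that of $U+\tau R$, where $R$ is a normalized sum of $m$ random signs, independent of $U$.

Let $\mathbf U$ and $\mathbf R$ consist of $d$ independent copies of $U$ and $R$. Conditioning on $\mathbf U$ and applying Section 3.2 to the convex set $(A-\mathbf U)/\tau$, we obtain
$$\Delta_{\mathcal C}(S_n)\le de^{-cn}+Cr_{m,d}+d_{\rm TV}(\mathbf U+\tau G,Z).$$
The first two terms are at most $Cr_{n,d}$. By (2), it suffices to show that $T=U+\tau N$ is within Hellinger distance $C/n$ of $\mathcal N(0,1)$.

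Write $M_W(z)=\mathbb Ee^{zW}$. By (A), $M_S(z)=\exp(z^2/2+O(|z|^4/n))$ for complex $|z|\le4n^{1/4}$. For $|z|\le2n^{1/4}$, Cauchy–Schwarz shows that conditioning on $E$ changes $M_S(z)$ by $O(e^{-cn})$. In that range we also have $|e^{z^2/2}|\ge e^{-2\sqrt n}$ and
$$M_{\tau R}(z)=\cosh^m(hz/\sqrt n)=\exp(\tau^2z^2/2+O(|z|^4/n)).$$
Consequently,
$$M_T(z)=e^{z^2/2}\big(1+O((1+|z|^4)/n)\big),\qquad|z|\le2n^{1/4}.\tag{6}$$
For $|y|\le n^{1/4}$, Fourier inversion after exponential tilting gives the density of $T$ as
$$p_T(y)=\frac{e^{-y^2}}{2\pi}\int_{\mathbb R}M_T(y+it)e^{-ity}\,dt.$$
Use (6) for $|t|\le n^{1/4}$, and use $|M_T(y+it)|\le M_T(y)e^{-\tau^2t^2/2}$ for the remaining $t$. This yields $p_T(y)=\varphi(y)(1+O((1+y^4)/n))$. Finally, (6) and Chernoff's bound give $\mathbb P(|T|>n^{1/4})\le Ce^{-\sqrt n/2}$. The squared Hellinger distance is therefore at most $Cn^{-2}$. $\square$

## 4 Applications of Theorem 3.1

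Banerjee and Kuchibhotla (2023, Section 3.1) extend their bound to sums $\sum_j\lambda_jg_j$ of bounded quasi-concave functions, at the cost of a factor $\sum_j|\lambda_j|$. We first work out what this method gives for Lipschitz functions. We then show that the result is sharp.

**Theorem 4.1.** *Let $W$ be any random vector in $\mathbb R^d$, and let $\delta=\Delta_{\mathcal C}(W)$. If $f$ is $L$-Lipschitz and $|f|\le1$, then*
$$|\mathbb Ef(W)-\mathbb Ef(Z)|\le C(1+Ld^{1/4})\sqrt\delta.$$

*Proof.* We may assume $L,\delta>0$. Put $\chi(x)=(|x|^2-d)/\sqrt d$, so that $\mathbb E\chi(Z)^4\le60$. Define the shells $Q_0=\{|\chi|\le1\}$ and $Q_k=\{2^{k-1}<|\chi|\le2^k\}$. Each $\mathbf 1_{Q_k}$ is a signed sum of at most four indicators of balls.

Let $K\ge0$ be the least integer with $16^{-K}\le\delta$. Under both $W$ and $Z$, the shell $Q_k$ has probability at most $C16^{-k}$ for $k\le K$, and $\{|\chi|>2^K\}$ has probability at most $C\delta$.

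Set $\epsilon_k=4^kLd^{1/4}\sqrt\delta$ and consider the Moreau envelope
$$f_k(x)=\sup_y\Big\{f(y)-\frac{L^2|x-y|^2}{4\epsilon_k}\Big\}.$$
Then $f\le f_k\le\min\{1,f+\epsilon_k\}$. With $\alpha_k=L^2\sqrt d/(4\epsilon_k)$, the function $f_k+\alpha_k\chi$ is a supremum of affine functions, so it is convex.

Put $M_k=1+2^k\alpha_k$, and clip the concave functions $M_k-\alpha_k\chi$ and $M_k-f_k-\alpha_k\chi$ to $[0,2M_k]$. The clipped functions are quasi-concave, and they remain so after multiplication by the indicator of a ball. On $Q_k$ their difference is $f_k$. Thus $f_k\mathbf 1_{Q_k}$ is a signed sum of at most eight quasi-concave functions with values in $[0,2M_k]$. By (1),
$$|\mathbb Ef(W)-\mathbb Ef(Z)|\le C\delta+C\sum_{k=0}^K(16^{-k}\epsilon_k+M_k\delta)\le C(K+1)\delta+CLd^{1/4}\sqrt\delta.$$
Since $(K+1)\delta\le C\sqrt\delta$, the result follows. $\square$

**Theorem 4.2.** *Let the entries be random signs, and put $f^*(x)=\sqrt{n/d}\,\operatorname{dist}(x,\Lambda_n^d)$.*

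1. *The function $f^*$ takes values in $[0,1]$ and is $\sqrt{n/d}$-Lipschitz. It satisfies $\Delta_{f^*}\ge c_0$ for an absolute constant $c_0>0$.*
2. *Suppose $n\log(2d)\le d\le n^2$ and $d^{-1/4}\le L\le\sqrt{n/d}$. Then $W=S_n$ and $f=L\sqrt{d/n}\,f^*$ attain the bound of Theorem 4.1 up to an absolute constant.*
3. *Suppose $n=d$. Let $g=\sum_{j=1}^k\lambda_jg_j$, with Borel quasi-concave $g_j$ satisfying $|g_j|\le1$. If $\mathbb E|f^*-g|(S_n)+\mathbb E|f^*-g|(Z)\le c_0/2$, then $\sum_j|\lambda_j|\ge c\sqrt{d/\log(2d)}$.*

*Proof.* Every real number is within $n^{-1/2}$ of $\Lambda_n$, so $f^*\le1$. We have $f^*(S_n)=0$. On the other hand, $f^*(x)\ge(\sqrt n/d)\sum_j\operatorname{dist}(x_j,\Lambda_n)$, so (5) gives $\mathbb Ef^*(Z)\ge c_0$.

In part 2, Theorem 3.1 gives $\delta\le C\sqrt d/n$. Hence $\Delta_f\ge c_0L\sqrt{d/n}\ge cLd^{1/4}\sqrt\delta$, and $Ld^{1/4}\ge1$ by assumption.

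In part 3, we have $c_0/2\le\Delta_g\le2\Delta_{\mathcal C}(S_n)\sum_j|\lambda_j|$ by (1). Theorem 3.1 gives $\Delta_{\mathcal C}(S_n)\le C\sqrt{\log(2d)/d}$. $\square$

## 5 Non-uniform Berry–Esseen bound and random rounding

We now prove Theorem 3.3. The perturbation $\sigma\xi$ may have length of order $\sigma\sqrt d$, but its standard deviation in any one direction is $\sigma$. Given $Z$, we replace the convex set by a single supporting half-space and apply Theorem 2.2. Two perimeter estimates control the resulting errors.

### 5.1 Bounds for Gaussian perimeters

Below, polytopes are bounded and have nonempty interior. On the boundary of a polytope, let $\nu$ be surface measure weighted by $\varphi_d$, and let $a(x)$ be the outer unit normal. Part 2 of the next lemma is a weighted version of the argument of Nazarov (2003), which combines a normal estimate with a radial one.

**Lemma 5.1.** *Every polytope $A\subset\mathbb R^d$ satisfies*

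1. $\int_{\partial A}\|a\|_\infty\,d\nu\le C\sqrt{\log(2d)}$;
2. $\nu(\partial A)\le C\big(1+d^{1/4}\sqrt{\mathbb P(Z\in A)}\big)$.

*Proof.* Fix a norm on $\mathbb R^d$. For each facet, choose a vector $v$ in the unit ball that maximizes $\langle a,v\rangle$. Consider the prism of points $x+tv$, with $x$ in the relative interior of the facet and $t>0$.

These prisms are disjoint. Suppose $x+tv=x'+t'v'$ for two different facets. Then $\langle a,x-x'\rangle>0$, so
$$t\langle a,v\rangle<t'\langle a,v'\rangle\le t'\langle a,v\rangle.$$
Thus $t<t'$, and by symmetry $t'<t$, a contradiction. Integrating over the prisms gives, for every Borel $g\ge0$,
$$\int_{\partial A}\langle a,v\rangle\int_0^\infty g(x+tv)\,e^{-t\langle x,v\rangle-t^2|v|^2/2}\,dt\,d\nu(x)\le\mathbb Eg(Z).\tag{7}$$

For part 1, use the $\ell_1$ norm. Then $v$ can be a signed coordinate vector, and $\langle a,v\rangle=\|a\|_\infty$. Take $g(x)=2+\|x\|_\infty$. The range $t\le1/(1+\|x\|_\infty)$ contributes at least $e^{-3/2}$ to the inner integral. Since $\mathbb E\|Z\|_\infty\le\sqrt{2\log(2d)}$, part 1 follows.

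For part 2, use the Euclidean norm, so that $v=a$, and put $h=\langle x,a\rangle$. If $h\le1$, then $\int_0^1e^{-th-t^2/2}dt\ge c(1+|h|)$. So (7) with $g=1$ gives
$$\int_{\{h\le1\}}(1+|h|)\,d\nu\le C.\tag{8}$$

Next take $g=\sqrt{1+\chi^2}$, where $\chi(x)=(|x|^2-d)/\sqrt d$. Then $\mathbb Eg(Z)\le\sqrt3$. If $h>1$ and $0\le t\le1/h$, then $|\chi(x+ta)-\chi(x)|\le3$, so $g(x+ta)\ge cg(x)$. Therefore (7) gives
$$\int_{\{h>1\}}\frac gh\,d\nu\le C.\tag{9}$$
The divergence theorem, applied to the vector field $x\varphi_d(x)/g(x)$, gives
$$\int_{\partial A}\frac hg\,d\nu=-\int_A\Big(\frac{\sqrt d\,\chi}{g}+\frac{2\chi(\sqrt d+\chi)}{g^3}\Big)\varphi_d\,dx\le5\sqrt d\,\mathbb P(Z\in A).$$
By (8), it follows that $\int_{\{h>1\}}(h/g)\,d\nu\le C+5\sqrt d\,\mathbb P(Z\in A)$. Cauchy–Schwarz and (9) now give $\nu(h>1)^2\le C(1+\sqrt d\,\mathbb P(Z\in A))$. Together with (8), this proves part 2. $\square$

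### 5.2 Bounds for Gaussian perturbations

Write a polytope as $A=\{\rho\le0\}$, where $\rho(x)=\max_i(\langle a_i,x\rangle-b_i)$ and the $a_i$ are distinct unit vectors. Let $a(x)=a_i$ for the least maximizing index $i$. Then
$$\rho(x+y)\ge\rho(x)+\langle a(x),y\rangle.\tag{10}$$
For $t>\min\rho$, the set $A_t=\{\rho\le t\}$ is a polytope, and $a(x)$ is its outer normal almost everywhere on its boundary. Since $|\nabla\rho|=1$ almost everywhere, the coarea formula gives
$$\mathbb Eg(Z)=\int_{\min\rho}^\infty\int_{\partial A_t}g\,d\nu\,dt\qquad(g\ge0).\tag{11}$$

**Lemma 5.2.** *Let $F(t)=\mathbb P(\rho(Z)\le t)$. For all $\tau>0$ and $t\in\mathbb R$, both*
$$|\mathbb EF(t+\tau N)-F(t)|\quad\text{and}\quad\mathbb P\big(\rho(Z)+\tau\langle a(Z),G\rangle\le t<\rho(Z+\tau G)\big)$$
*are at most $C(\tau+\tau^2\sqrt d)$.*

*Proof.* By (10), the displayed probability equals $\mathbb EF(t+\tau N)-\mathbb P(\rho(Z+\tau G)\le t)$. By (2), the last term is within $\tau^2\sqrt d$ of $F(t)$. Both claims therefore follow from the one-sided bound
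$$\mathbb EF(t+\tau N)\le p+C(\tau+\tau^2\sqrt d),\qquad p=F(t).\tag{12}$$
By (11) and Lemma 5.1, $F$ is absolutely continuous and $\sqrt{F+d^{-1/2}}$ is $Cd^{1/4}$-Lipschitz. Hence
$$F(t+u)\le p+C|u|d^{1/4}\sqrt{p+d^{-1/2}}+Cu^2\sqrt d.\tag{13}$$
If $p\le d^{-1/2}+\tau^2\sqrt d$, put $u=\tau N$ in (13) and take expectations to get (12).

Otherwise, we use that $F$ is log-concave, which follows from the convexity of $\rho$ and the log-concavity of Gaussian measure. Let $\lambda$ be the right derivative of $\log F$ at $t$. Then $F(t+u)\le pe^{\lambda u}$ for all $u$. By (13), $0\le\lambda\le Cd^{1/4}/\sqrt p$, and in particular $\lambda\tau\le C$. Thus
$$\mathbb EF(t+\tau N)\le pe^{\lambda^2\tau^2/2}\le p+Cp\lambda^2\tau^2\le p+C\tau^2\sqrt d.\qquad\square$$

The next lemma transfers this estimate to bounded perturbations. Its first step is a standard domination argument of the kind found in Kwapień and Woyczyński (1992). The fourth power leaves room for two uses of Cauchy–Schwarz.

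**Lemma 5.3.** *Put $\kappa=3\sqrt{18\pi}$. If $\zeta$ has independent centered coordinates with $|\zeta_j|\le6$, then every nonempty closed convex set $D$ satisfies*
$$\mathbb P(\zeta\notin D)\le C\,\mathbb P(\kappa G\notin D)^4.$$

*Proof.* Given $\zeta$, draw independent $\varepsilon_j\in\{-1,1\}$ with means $\zeta_j/6$, and set $W_j=\sqrt{18\pi}\,\varepsilon_j|G_j|$. Then $W\sim\mathcal N(0,18\pi I_d)$. Given $\zeta$, the coordinates of $W-\zeta$ are independent and centered. Their variances are at least $18\pi-36>0$, and their fourth moments are bounded.

For a unit vector $v$, the variable $T=\langle v,W-\zeta\rangle$ thus satisfies $\mathbb ET=0$, $\mathbb ET^2\ge c$ and $\mathbb ET^4\le C$, conditionally on $\zeta$. Hölder's inequality gives $\mathbb ET_+=\mathbb E|T|/2\ge c$, and so $\mathbb P(T\ge0)\ge c$. If $\zeta\notin D$, choose $v$ with $\langle v,y\rangle<\langle v,\zeta\rangle$ for all $y\in D$. Then $T\ge0$ implies $W\notin D$. Hence $\mathbb P(\zeta\notin D)\le C\,\mathbb P(W\notin D)$.

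Now write $W$ as the average of three independent copies $W^{(1)},W^{(2)},W^{(3)}$ of $\sqrt3\,W$. The residuals $W^{(i)}-W$ are independent of $W$. In any direction, the first two residuals have correlation $-1/2$, so both are nonnegative with probability $1/6$. Separating $W$ from $D$ as before gives
$$\mathbb P(W\notin D)\le6\,\mathbb P(W^{(1)}\notin D,\ W^{(2)}\notin D)=6\,\mathbb P(\sqrt3\,W\notin D)^2.$$
Apply the same inequality to $\sqrt3\,W$, and note that $3W$ has the law of $\kappa G$. $\square$

### 5.3 Proof of Theorem 3.3

It suffices to treat polytopes. Indeed, each nonempty compact convex set is a decreasing intersection of polytopes. Each convex Borel set can be approximated from inside, under both laws, by convex hulls of compact subsets.

Fix $A=\{\rho\le0\}$ as in Section 5.2. Let $w(u)=(1+|u|)^{-3}$, which satisfies
$$w(u+v)\le w(u)(1+|v|)^3.\tag{14}$$
In Steps 1–3 we condition on $Z=x$ and write
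$$a=a(x),\qquad\theta=\|a\|_\infty,\qquad r=\rho(x)/\sigma,\qquad V=-r-\langle a,\xi\rangle.$$
The function $B(y)=\rho(x+\sigma y)/\sigma-r-\langle a,y\rangle$ is convex, and it is nonnegative by (10). Since $\rho(x+\sigma\xi)/\sigma=B(\xi)-V$,
$$\mathbb P(x+\sigma\xi\in A)=\mathbb P(V\ge0)-\mathbb P(0\le V<B(\xi)).\tag{15}$$

**Step 1: the half-space.** We have $\sum_j\mathbb E|a_j\xi_j|^3\le3\theta$. Theorem 2.2 gives
$$|\mathbb P(V\ge0)-\Phi(-r)|\le C\theta w(r).\tag{16}$$

**Step 2: splitting the coordinates.** Partition $\{1,\dots,d\}$ into sets $I$ and $J$. A subscript $I$ or $J$ means that the other coordinates are set to zero. If $\theta\le1/2$, choose the partition so that $|a_I|^2,|a_J|^2\ge1/4$. This is done by adding indices to $I$ until $|a_I|^2$ first reaches $1/4$. If $\theta>1/2$, choose any partition. In both cases,
$$\mathbb P(u-\theta<\langle a,\xi_J\rangle\le u)\le C\theta w(u)\qquad(u\in\mathbb R),\tag{17}$$
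and likewise for $I$. For $\theta\le1/2$, this follows from Theorem 2.2 and the decay of the Gaussian density. For $\theta>1/2$, it follows from Markov's inequality, because Hoeffding's inequality bounds the sixth moments of $\langle a,\xi_I\rangle$ and $\langle a,\xi_J\rangle$ by $C$.

By convexity, $B(\xi)\le\max\{B(2\xi_I),B(2\xi_J)\}$. Zhilova (2026, Proposition 2.4) uses the same midpoint device for a Wasserstein coupling. Its use here is that $B(2\xi_I)$ is independent of $\xi_J$.

For an integer $k\ge0$, let $E_k=\{k\theta\le V<(k+1)\theta\}$. By (17) and (14),
$$\mathbb P(E_k\mid\xi_I)\le C\theta w(r+k\theta)(1+|\langle a,\xi_I\rangle|)^3.$$
Put $q(t)=\mathbb P(B(\kappa G)>t)$. Apply Cauchy–Schwarz, and then Lemma 5.3 with $\zeta=2\xi_I$ and $D=\{B\le k\theta\}$. We get
$$\mathbb P\big(E_k,\ B(2\xi_I)>k\theta\big)\le C\theta w(r+k\theta)\,\mathbb P(B(2\xi_I)>k\theta)^{1/2}\le C\theta w(r+k\theta)\,q(k\theta)^2.$$
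The same holds with $I$ and $J$ exchanged. Sum over $k$, using (14), $\theta\le1$, and the fact that $q$ is nonincreasing:
$$\mathbb P(0\le V<B(\xi))\le C\theta w(r)+C\int_0^\infty w(r+t)q(t)^2\,dt.\tag{18}$$

**Step 3: comparison with a Gaussian perturbation.** Put $N'=\kappa\langle a,G\rangle$. Cauchy–Schwarz gives
$$q(t)^2\le C\,\mathbb E\big[(1+|N'|)^{-3}\mathbf 1\{B(\kappa G)>t\}\big].$$
By (14), $w(r+t)(1+|N'|)^{-3}\le w(r+N'+t)$. Therefore
$$\begin{aligned}\int_0^\infty w(r+t)q(t)^2dt&\le C\,\mathbb E\int_0^{B(\kappa G)}w(r+N'+t)\,dt\\&=C\int_{\mathbb R}w(u)\,\mathbb P\big(\rho(x)+\kappa\sigma\langle a,G\rangle\le\sigma u<\rho(x+\kappa\sigma G)\big)\,du.\end{aligned}\tag{19}$$

**Step 4: averaging over $Z$.** By Lemma 5.2 with $\tau=\kappa\sigma$, the average of (19) is at most $C(\sigma+\sigma^2\sqrt d)$. By (11) and part 1 of Lemma 5.1, the average of $\theta w(r)$ is
$$\int_{\min\rho}^\infty w(t/\sigma)\int_{\partial A_t}\|a\|_\infty\,d\nu\,dt\le C\sigma\sqrt{\log(2d)}.$$
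The average of $\Phi(-r)$ is $\mathbb EF(\sigma N)$. By Lemma 5.2, this is within $C(\sigma+\sigma^2\sqrt d)$ of $F(0)=\mathbb P(Z\in A)$. Combining these estimates with (15), (16) and (18) gives
$$|\mathbb P(Z+\sigma\xi\in A)-\mathbb P(Z\in A)|\le C\big(\sigma^2\sqrt d+\sigma\sqrt{\log(2d)}\big).\qquad\square$$

## 6 Discussion

For i.i.d. entries from a lattice law satisfying (A), we have determined the order of the CLT error over bounded quasi-concave functions for every $n$ and $d$. When $d\le n\log(2d)$, orthants already attain this order. For larger $d$, it is attained by a Euclidean ball or by a polytope containing the same lattice points. For random signs, convergence over all convex sets continues well beyond the dimension at which convergence for bounded Lipschitz functions fails.

Our upper bound does not cover singular laws with at most one atom, and we have not tried to replace the exponential moment in (A) by finitely many moments. Independence of the coordinates is used both in the rounding and in (2). It would be interesting to know which dependent coordinates admit the same rate.

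## References

Ball, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete & Computational Geometry*, 10:411–420.

Banerjee, A. and Kuchibhotla, A. K. (2023). Central limit theorems and approximation theory: Part I. arXiv:2306.05947.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *Journal of Statistical Planning and Inference*, 113(2):385–402.

Bikelis, A. (1966). Estimates of the remainder term in the central limit theorem. *Litovskii Matematicheskii Sbornik*, 6:323–346.

Bobkov, S. G., Chistyakov, G. P., and Götze, F. (2013). Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. *Annals of Probability*, 41(4):2479–2512.

Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Annals of Applied Probability*, 34(2):2065–2106.

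Gray, R. M. and Stockham, T. G. (1993). Dithered quantizers. *IEEE Transactions on Information Theory*, 39(3):805–812.

Kwapień, S. and Woyczyński, W. A. (1992). *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser.

Ling, Z. (2026). The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195.

Mineka, J. (1973). A criterion for tail events for sums of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 25:163–170.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807, pages 169–187. Springer.

Prékopa, A. (1971). Logarithmic concave measures with application to stochastic programming. *Acta Scientiarum Mathematicarum (Szeged)*, 32:301–316.

Raič, M. (2019). A multivariate Berry–Esseen theorem with explicit constants. *Bernoulli*, 25(4A):2824–2853.

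Shevtsova, I. (2020). Lower bounds for the constants in non-uniform estimates of the rate of convergence in the CLT. *Journal of Mathematical Sciences*, 248(1):92–98.

Zhai, A. (2018). A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170:821–845.

Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
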